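# ON THE CONVERGENCE OF CONJUGATE DIRECTION METHODS WITH RESTART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study conjugate gradient and quasi-Newton methods that are restarted every $p$ steps, with line searches that stop at the first local minimizer. For a polynomial objective, bounded Fletcher-Reeves iterates converge for every $p$, and bounded Polak-Ribière, DFP and BFGS iterates converge if $p\le2$. For $n\ge4$ and $3\le p\le n$, we construct a polynomial in $n$ variables on which the last three methods generate the same bounded, nonconvergent sequence. Along bounded runs the gradient must tend to zero at the first three iterates of each cycle, but for $3<p<n$ its norm can tend to one at all the others. The customary restart every $n$ steps therefore does not ensure convergence when $n\ge4$, nor stationarity of accumulation points when $n\ge5$. The polynomials have unbounded level sets, but a piecewise polynomial modification has compact level sets and gives the same iterates.

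## 1. Introduction

The classical argument for restarting a descent method shows that the points at which restarts occur have only stationary accumulation points (Zangwill [14]). Meyer [12] observed that this says little about the other iterates. He proved convergence of the entire sequence under periodic restart, provided that, among other hypotheses, the intermediate steps become short near stationary points. He named the restarted Fletcher-Reeves and Davidon-Fletcher-Powell (DFP) methods as his motivating cases. However, the method for which he verified the hypotheses has a safeguard on its directions and a fixed bound on its step-size.

Are such modifications needed for the actual methods, even when the objective is a polynomial? There is reason to hope not, since the Łojasiewicz inequality yields convergence of many descent methods on analytic functions (Absil, Mahony and Andrews [1]). We show that the answer depends on the method and on the restart period.

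Several counterexamples are known for methods *without* restart. They include those of Powell [13] for the Polak-Ribière method, and of Dai [2], [3], Mascarenhas [9], [10] and Diao [4] for BFGS and related methods. Liu et al. [6] treat DFP with inexact searches. The closest to ours is [3], whose objective is a polynomial. In these examples the gradients stay away from zero, which a bounded restarted sequence cannot do. We know of no earlier polynomial example that survives periodic restart.

We borrow two ideas from this work. One is to prescribe an orbit that repeats under a symmetry and a scaling, and to interpolate the objective afterwards [13], [9], [3]. The other is to treat all methods obeying a conjugacy condition together [2].

The iterates will be denoted by $x_{k,i}$, where $k\ge0$ numbers the cycles, $0\le i\le p$, and $x_{k,p}=x_{k+1,0}$. Within a cycle we omit $k$ and write $g_i=\nabla f(x_i)$ and $s_i=x_{i+1}-x_i$. The step $s_i$ is a positive multiple of a direction $d_i$, with $d_0=-g_0$. We consider only infinite sequences, so that $g_i\ne0$. The line search satisfies
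$$g_{i+1}\cdot s_i=0,\qquad f(x_i)-f(x_{i+1})\ge -c\,g_i\cdot s_i \tag{L}$$
for a fixed $c\in(0,1)$. If $f$ is a nonconstant polynomial and $x_{i+1}$ is the first local minimizer on the search ray, then (L) is automatic. Indeed, $f$ is monotone along the step, so Markov's inequality gives $|g_i\cdot s_i|\le(\deg f)^2\,(f(x_i)-f(x_{i+1}))$.

A rule for choosing directions will be called a *conjugate rule* if, under (L), it has the following properties for $1\le i<p$:

(C1) $g_i\cdot d_i<0$ and $(g_i-g_{i-1})\cdot d_i=0$;

(C2) $d_i\in\operatorname{span}(g_0,\dots,g_i)$;

(C3) if $g_i$ is orthogonal to $g_0,\dots,g_{i-1}$, then $d_i\in\operatorname{span}(g_i,d_{i-1})$.

The Polak-Ribière rule $d_i=-g_i+\beta_id_{i-1}$, with $\beta_i=g_i\cdot(g_i-g_{i-1})/\|g_{i-1}\|^2$, is a conjugate rule. Under (L) it coincides with the Hestenes-Stiefel rule.

DFP, BFGS and all other Broyden updates that preserve positive definiteness are also conjugate rules, when $d_i=-H_ig_i$ and $H_0=I$. Property (C1) follows from the secant equation. Property (C2) holds because the symmetric matrix $H_i-I$ has its range in $\operatorname{span}(g_0,\dots,g_i)$. In the situation of (C3) we consequently have $H_{i-1}g_i=g_i$, so the range of $H_i-H_{i-1}$ lies in the span of $s_{i-1}$ and $H_{i-1}(g_i-g_{i-1})=g_i+d_{i-1}$.

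The Fletcher-Reeves rule, with $\beta_i=\|g_i\|^2/\|g_{i-1}\|^2$, is not a conjugate rule.

## 2. The First Two Steps of a Cycle

The positive results are a short adaptation of the argument in [1]. We include them because Section 3 shows that they are sharp.

**Theorem 2.1:** Let $f$ be real analytic on $\mathbb R^n$, and let the iterates be bounded and satisfy (L).

(1) For the Fletcher-Reeves rule and any $p$, the sequence has finite length and converges to a stationary point.

(2) For any conjugate rule, the same is true if $p\le2$. If $p\ge3$, then $\sum_k(\|s_{k,0}\|+\|s_{k,1}\|)<\infty$, and $g_{k,i}\to0$ for $i=0,1,2$.

**Proof:** The function values decrease strictly to a limit $f^*$. Put $e_i=f(x_i)-f^*$. The Łojasiewicz inequality [7] states that $\|\nabla f(x)\|\ge C|f(x)-f(x^*)|^\theta$ near any given point $x^*$, for some $C>0$ and $\theta\in(0,1)$. Covering the compact set of accumulation points, we obtain $\|g_i\|\ge Ce_i^\theta$ in all late cycles, with fixed constants.

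The Fletcher-Reeves directions satisfy the familiar identities $g_i\cdot d_i=-\|g_i\|^2$ and $\|d_i\|^2/\|g_i\|^4=\sum_{j\le i}\|g_j\|^{-2}$. Hence
$$\frac{-g_i\cdot s_i}{\|s_i\|}=\Big(\sum_{j\le i}\|g_j\|^{-2}\Big)^{-1/2}\ge Cp^{-1/2}e_i^\theta .$$
By concavity and (L),
$$e_i^{1-\theta}-e_{i+1}^{1-\theta}\ge(1-\theta)e_i^{-\theta}(e_i-e_{i+1})\ge(1-\theta)cCp^{-1/2}\|s_i\|.$$
Thus the lengths of these steps have a finite sum.

Since $g_1\perp g_0$, conditions (C1) and (C2) force $d_1$ to be a positive multiple of the Fletcher-Reeves direction. The last estimate therefore applies to steps 0 and 1 of every conjugate rule.

Finally, $\|g_0\|\le\|g_1-g_0\|\le L\|s_0\|$, where $L$ is a Lipschitz constant for $\nabla f$ on a ball containing the iterates. So $g_{k,0}\to0$, and the remaining assertions follow. ∎

## 3. Cycles of Three or More Steps

**Theorem 3.1:** Let $n\ge4$, $3\le p\le n$ and $0<c<1$, and put $m=\min(p-1,n-2)$. There are a polynomial $f$ on $\mathbb R^n$ and a starting point with the following properties. Every conjugate rule, restarted every $p$ steps and using the first local minimizer on each search ray, generates the same sequence, and

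(1) every step satisfies (L) with the constant $c$;

(2) the sequence is bounded and has exactly $8(p-2)$ accumulation points;

(3) $\|g_{k,i}\|\to1$ for $3\le i\le m$, and $g_{k,i}\to0$ for the other $i\in\{0,\dots,p-1\}$.

The same sequence is generated by the Polak-Ribière rule with $\beta_i$ replaced by $\max(\beta_i,0)$, as in [5].

In each cycle of the example, two short steps turn the search direction until it is almost orthogonal to the gradient. The remaining steps then traverse an edge of a four-dimensional cube. We first describe the iterates and gradients, and construct $f$ in the Appendix.

**The iterates.** Write $x=(\xi,\zeta,\lambda,\mu,w)$ with $w\in\mathbb R^{n-4}$, and put
$$R(\xi,\zeta,\lambda,\mu,w)=(1-\mu,\lambda,\xi,\zeta,-w).$$
This is an isometry of order 8, whose linear part we denote by $R_*$. The points $R^j0$ are the successive vertices of a closed path $\Omega$ along eight edges of the unit cube in $\{w=0\}$. This path enters $0$ along the $\mu$-axis and leaves along the $\xi$-axis.

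Let $N\ge64$ be an even integer, to be chosen large. Put
$$\varepsilon=1/N,\qquad \eta=\begin{cases}\varepsilon^2&\text{if }p=n,\\0&\text{if }p<n,\end{cases}\qquad z=2+\varepsilon/2+\eta,\qquad a(t)=(-4t,zt^2).$$
All asymptotic statements refer to $t\to0$ with $N$ fixed. The sign $\sim$ means equality up to a factor $1+O(t)$, and a dot denotes $d/dt$.

Let $\xi_p=1-zt^2/16$. Define two lines $\zeta=\ell_0(\xi,t)$ and $\zeta=\ell_2(\xi,t)$ in the $(\xi,\zeta)$-plane by
$$\ell_0(-4t,t)=(2+\varepsilon/2)t^2,\qquad \ell_2=\ell_0-(\varepsilon t)^3(1+2\xi),\qquad \ell_2(\xi_p,t)=-t .$$
Their slopes $b_0,b_2$ are $\sim-t$. For $\xi=O(t)$ we have
$$\partial_t\ell_0=\varepsilon t-(\xi+4t)+O(t^2).$$
Hence $\partial_t\ell_0=\dot b_0\,(\xi-\xi^*)$, where $\xi^*=-(4-\varepsilon)t+O(t^2)$.

Let $\gamma(t)$ be the orthogonal projection of $a(t)$ on $\ell_0$, and let $\xi_0=-4t+O(t^3)$ be its first coordinate. Thus $\gamma=a$ unless $p=n$. Choose polynomials
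$$\xi_1=\xi^*-3\varepsilon^2t^2+O(t^3),\qquad \xi_2=\xi_1+\varepsilon t+O(t^2)$$
that equal 2 at $t=-1/2$. Choose constants $1/2\le\xi_3<\dots<\xi_{p-1}<1$, independent of $N$.

Let $\ell_1$, with slope $b_1$, be the line joining the point of $\ell_0$ above $\xi_1$ to the point of $\ell_2$ above $\xi_2$. Then
$$b_0-b_1\sim b_2-b_1\sim\varepsilon^2t^2,\qquad b_0-b_2=2(\varepsilon t)^3. \tag{3.1}$$
For $i=0,1,2$, put $u_i=(1,b_i)$ and $\nu_i=(-b_i,1)$, regarded as vectors in the $(\xi,\zeta)$-plane.

Since $m-2\le n-4$, we may choose orthonormal vectors $E_3,\dots,E_m$ in $w$-space. For $3\le i\le m$ put
$$A_i=\frac{2(1-\xi_i)}{1+2^{-N}},\qquad \kappa_i=\frac{2(1-\xi_i)\,t^N}{\xi_p-\xi_i}\,E_i ,$$
and let $W(t)=t^N\sum_{i=3}^mA_iE_i$. If $p=n$, one further vector is needed. It lies in the $(\lambda,\mu)$-plane:
$$\kappa_{p-1}=\frac{a(t/2)-\gamma(t/2)}{\xi_p-\xi_{p-1}}\sim\frac{\eta t^2}{4(1-\xi_{p-1})}\,\nu_0(t/2).$$
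Now define
$$x_0(t)=(\gamma(t),a(t/2),W(t)),\qquad u_i=u_{i-1}-\kappa_i\quad(3\le i<p),$$
$$x_{i+1}=x_i+(\xi_{i+1}-\xi_i)u_i\quad(0\le i<p).$$
Summing the steps gives
$$x_p(t)=(\xi_p,-t,\gamma(t/2),-W(t/2))=R\,x_0(t/2). \tag{3.2}$$
The curves $x_i(t)$ are rational and regular at $t=0$. For $i<p$ their $(\lambda,\mu)$-component is $a(t/2)$. Hence the linear function $\tau=-\lambda/2$ satisfies $\tau(x_i(t))=t$.

**The gradients.** Let $\psi$ be a polynomial with $\psi\sim Nt^{N-1}$. Put
$$\sigma_0=\psi(1+b_0^2),\qquad\sigma_1=\psi(1+b_0b_1),\qquad \sigma_i=\sigma_1\frac{b_0-b_2}{b_0-b_1}\sim2t^N\quad(i\ge2),$$
$$g_0=-\psi u_0,\qquad g_1=\frac{\sigma_1\nu_0}{b_0-b_1},\qquad g_2=-\frac{\sigma_2\nu_1}{b_2-b_1},\qquad g_i=\frac{\sigma_2\kappa_i}{\|\kappa_i\|^2}\quad(3\le i<p).$$
Let $g_p(t)=R_*g_0(t/2)$. This vector lies in the $(\lambda,\mu)$-plane and is orthogonal to $\nu_0(t/2)$. The $\kappa_i$ are orthogonal to each other and to the $(\xi,\zeta)$-plane. Direct substitution therefore gives, for $0\le i<p$,
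$$g_{i+1}\cdot u_i=0,\qquad g_i\cdot u_i=-\sigma_i,\qquad g_{i-1}\cdot u_i=-\sigma_i\quad(i\ge1). \tag{3.3}$$
Moreover, $g_i\to E_i$ for $3\le i\le m$, and the other $g_i$ tend to zero.

The chain rule dictates the function values:
$$\varphi_i(t)=\int_0^tg_i\cdot\dot x_i\,dt\quad(i<p),\qquad \varphi_p(t)=\varphi_0(t/2).$$

**Lemma 3.2:** For $i<p$ we have $g_i\cdot\dot x_i=\psi h_i$, where $h_i$ is rational, regular at 0, and independent of $\psi$. For $i\le p$ we have $\varphi_i\sim A_it^N$. Here $A_3,\dots,A_m$ are as above,
$$A_0=4,\quad A_1=3,\quad A_2=2,\quad A_p=4\cdot2^{-N},$$
and $A_{p-1}=2(1-\xi_{p-1})(1+2\varepsilon)$ if $p=n$.

**Proof:** Each $g_i/\psi$ is rational and independent of $\psi$, so it suffices to check that $h_i(0)=A_i$.

For $i=0$ this follows from $u_0\cdot\dot x_0\sim-4$. For $i=1,2$ use (3.1), $\sigma_2\sim2\varepsilon t\psi$, and
$$\nu_0\cdot\dot x_1=\partial_t\ell_0(\xi_1,t)\sim3\varepsilon^2t^2,$$
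$$\nu_1\cdot\dot x_2=\partial_t\ell_2(\xi_2,t)+(b_2-b_1)\dot\xi_2\sim-\varepsilon t .$$
For $3\le i\le m$ we have $g_i\sim E_i$ and $E_i\cdot\dot x_i=A_iNt^{N-1}$.

If $p=n$, then $\nu_0(t/2)\cdot\frac{d}{dt}a(t/2)\sim(z-2)t/2$. This gives
$$h_{p-1}(0)=4\varepsilon(1-\xi_{p-1})(z-2)/\eta=2(1-\xi_{p-1})(1+2\varepsilon).\qquad∎$$

Consider the ratio
$$\frac{\varphi_i-\varphi_{i+1}}{\sigma_i(\xi_{i+1}-\xi_i)} . \tag{3.4}$$
As $t\to0$ it tends to 1 for $i=0,1$. For $i\ge2$ it tends to $(A_i-A_{i+1})/\big(2(\xi_{i+1}(0)-\xi_i(0))\big)$, which in turn tends to 1 as $N\to\infty$. We fix $N$ so large that all these limits exceed $c$. In particular, $A_0>A_1>\dots>A_p$.

**Lemma 3.3:** There are a polynomial $\psi\sim Nt^{N-1}$ and a polynomial $f$ on $\mathbb R^n$ such that, for all $j$ and all small $t>0$,
$$f(R^jx_i(t))=\varphi_i(t),\qquad\nabla f(R^jx_i(t))=R_*^jg_i(t)\qquad(0\le i\le p). \tag{3.5}$$
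Moreover, for $i<p$ the function $r\mapsto f\big(R^j(x_i+r(x_{i+1}-x_i))\big)$ has negative derivative on $[0,1)$ and a nondegenerate local minimum at $r=1$.

The proof is given in the Appendix.

**Proof of Theorem 3.1:** Start at $x_0(t_0)$, with $t_0>0$ small. We claim that
$$x_{k,i}=R^kx_i(2^{-k}t_0).$$
Since $R$ is an isometry, (3.2) reduces the claim to a single cycle starting at $x_0(t)$. By Lemma 3.3, it suffices to show that each $d_i$ is a positive multiple of $u_i$.

This is clear for $i=0$. Suppose that it holds for the indices before $i$. If $i=1$ or $2$, then (C2) puts $d_i$ in the $(\xi,\zeta)$-plane. If $i\ge3$, then $g_i$ is orthogonal to the earlier gradients, and (C3) puts $d_i$ in $\operatorname{span}(\kappa_i,u_{i-1})$. In both cases the plane in question contains $u_i$ and $u_{i-1}$.

By (3.3), $(g_i-g_{i-1})\cdot u_{i-1}=\sigma_{i-1}\ne0$. So (C1) is satisfied by at most one ray in this plane. Again by (3.3), it is satisfied by the ray through $u_i$. This proves the claim.

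Assertion (1) follows from (3.3) and (3.4). The accumulation points are the points $R^jx_i(0)$. They are the 8 vertices of $\Omega$ and $p-3$ interior points of each edge, which gives (2). Assertion (3) was noted after (3.3).

Finally, for the Polak-Ribière rule we have $\beta_i\|d_{i-1}\|^2=d_i\cdot d_{i-1}>0$, so truncating $\beta_i$ has no effect. ∎

The polynomial $f$ vanishes on the lines containing the edges of $\Omega$, so its level set is unbounded. Replace $f$ by $f+\max(\|x\|^2-\rho^2,0)^q$, with $\rho$ and $q$ large. This gives a piecewise polynomial function, of any prescribed finite smoothness, with compact level sets and the same iterates. The closure of the sequence contains only finitely many stationary points. Thus the assumptions on the objective in Meyer's example [12, Section 3] hold, and what fails is his requirement that steps be short near stationary points.

For an objective that is analytic on all of $\mathbb R^n$, an unbounded level set is unavoidable in an example with long steps. If the iterates are bounded, $f$ is monotone along each step, and the step lengths do not tend to zero, then $f$ is constant on a limiting segment and hence on a line.

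We have not settled the cases $n=p=3$ and $p>\max(n,2)$. The example also makes no claim about line searches that return a global minimizer. Nor do we decide whether the iterates must converge on a coercive polynomial with non-isolated stationary points.

## APPENDIX

We prove Lemma 3.3. The points $R^jx_i(0)$ will be called *nodes*. Steps 0 and 1 are *short*, and the others are *long*. The *profile* of a function $F$ on a step is
$$\lim_{t\to0}t^{-N}F\big(R^j(x_i+r(x_{i+1}-x_i))\big),$$
regarded as a function of $r$. In each use below the expression under the limit is analytic in $(t,r)$, so its derivatives converge as well.

Each long step sweeps out a surface
$$(t,\xi)\mapsto R^j\big(x_i(t)+(\xi-\xi_i(t))u_i(t)\big),\qquad\xi\in\mathbb R,\quad 2\le i<p. \tag{A.1}$$
At $t=0$ this map parametrizes the line through the $j$th edge of $\Omega$. For $j=0$ we have $\tau=t+O(t^3)$ on the surface.

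A polynomial is *small* if its composition with every map (A.1) is divisible by $t^N$. An analytic germ at a node is *small* if the same holds locally, for those maps that pass through the node at $t=0$.

**Lemma A.1:** Let $\psi\sim Nt^{N-1}$. At each node $q$ there is a small analytic germ $F_q$ with the following properties:

(1) it satisfies (3.5) on the curves $R^jx_i(t)$ with $R^jx_i(0)=q$;

(2) its profile on the long step ending at $q$ has positive second derivative at $r=1$;

(3) if $q$ is a vertex, its profiles on the two short steps at $q$ are $A_{i+1}+(1-r)^2(1+r)$, for $i=0,1$.

**Proof:** By symmetry we may take $q=x_i(0)$ with $i<p$.

*Interior nodes.* For $3\le i<p$ put
$$P_i(x)=\varphi_i(\tau)+g_i(\tau)\cdot(x-x_i(\tau)). \tag{A.2}$$
Since $\dot\varphi_i=g_i\cdot\dot x_i$, this function has value $\varphi_i(t)$ and gradient $g_i(t)$ at $x_i(t)$. Only surfaces with $j=0$ pass through $q$. On them $w=O(t^N)$, which shows that $P_i$ is small when $i\le m$. If $i=p-1$ and $p=n$, smallness follows from $g_i=O(t^{N-2})$ and $(\lambda,\mu)-a(\tau/2)=O(t^2)$. Take $F_q=P_i+C\tau^N(\xi-\xi_i)^2$ with $C$ large.

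*Coordinates at the vertex $q=0$.* The germ will not depend on $w$, so we work in $\mathbb R^4$. The steps arriving at $x_0(t)$ belong to the cycle $R^{-1}x_i(2t)$. Its long steps satisfy
$$\lambda=\ell_2(1-\mu,2t)=-2t(1-\mu)+O(t^2).$$
Solving this equation for $t$ defines an analytic function $T(\lambda,\mu)$ near 0. It is $\lambda$ times a unit, and $T(a(t/2))=t$. Put $v=\mu-zT^2/4$. Then $(\xi,\zeta,T,v)$ are analytic coordinates near 0.

In these coordinates the last incoming step sweeps out the surface
$$I:\quad(\xi,\zeta)=\gamma(T)+v\,\kappa(T).$$
Here $\kappa=0$ if $p<n$. If $p=n$, then $\kappa(T)=\kappa_{p-1}(2T)$, transferred to the $(\xi,\zeta)$-plane. It is $O(T^2)$ and parallel to $\nu_0(T)$. The first three outgoing steps sweep out the surfaces
$$\Sigma_i:\quad v=0,\quad\zeta=\ell_i(\xi,T)\qquad(i=0,1,2).$$

If $p<n$, every surface (A.1) through 0 projects onto $I$ or $\Sigma_2$. If $p=n$, there are two more projections. One is $I^*:(\xi,\zeta)=a(T)$, from the earlier incoming steps. The other is $\Sigma^*$, from the last outgoing step. On $\Sigma^*$ we have $\zeta=\ell_2(\xi,t)$ and $T=t+O(t^3)$, and $v$ is $t^2$ times a unit.

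*The model at the vertex.* Put $(\hat\xi,\hat\zeta)=(\xi,\zeta)-v\kappa(T)$ and
$$X=\frac{\hat\xi-\xi_0(T)}{\varepsilon T},\qquad Z=\frac{\hat\zeta-\ell_2(\hat\xi,T)}{(\varepsilon T)^3}.$$
On the plane $T=t$, $v=0$ these are affine coordinates, with $\partial_X=\varepsilon t\,u_2$ and $\partial_Z=(\varepsilon t)^3(0,1)$. By (3.1) and Lemma 3.2, the prescribed data are as follows, up to analytic terms that are $O(t)$:

| point | $(X,Z)$ | value$/t^N$ | $(X,Z)$-gradient$/t^N$ |
|---|---|---|---|
| $x_0$ | $(0,1)$ | 4 | $(-1,0)$ |
| $x_1$ | $(1,1)$ | 3 | $(0,1)$ |
| $x_2$ | $(2,0)$ | 2 | $(0,0)$ |

The polynomial
$$Q_0(X,Z)=2+Z^2\big[\,2-Z+(2-X-Z)(3-X^2-2Z)\,\big]$$
has exactly these data. It also satisfies
$$Q_0(r,1)=3+(1-r)^2(1+r),\qquad Q_0(1+r,1-r)=2+(1-r)^2(1+r).$$

The point $x_2$ lies exactly on $Z=0$. Add to $Q_0$ an affine function that corrects the data at $x_2$. Then add $Z^2$ times a cubic that corrects the data at $x_0$ and $x_1$; this is possible by Hermite interpolation. The added coefficients are analytic and $O(t)$. We obtain a polynomial $Q(X,Z,t)$, of degree at most 5 in $(X,Z)$, that matches the exact data. Put
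$$G=T^NQ(X,Z,T)+vX\big(c_1(T)+c_2(T)X\big).$$

Let $\omega$ be the vector field that increases $v$ at unit rate and leaves $X,Z,T$ fixed. Choose $c_1,c_2$ so that $X(c_1+c_2X)=g_i\cdot\kappa$ at $x_1$ and $x_2$. Both coefficients are $O(T^{N-1})$. The same equation holds at $x_0$, where $X=0$ and $g_0\perp\kappa$.

For $i=0,1,2$, the derivative of $G$ at $x_i(t)$ now agrees with $g_i$ along the $(\xi,\zeta)$-plane and along $\omega$. It also agrees along $\dot x_i$, because $G(x_i(t))=\varphi_i(t)$. These directions span $\mathbb R^4$, so $G$ has properties (1) and (3).

Furthermore, $G$ is $T^{N-15}$ times an analytic function. It is divisible by $T^N$ on $I$, where $X=0$ and $Z=1+2\xi_0(T)$. It is also divisible by $T^N$ on $\Sigma_2$, where $v=Z=0$ and $Q=2+O(T)+O(T)X$. Thus $G$ is small if $p<n$.

*The case $p=n$.* Let $U\in\{I,\Sigma_0,\Sigma_1,\Sigma_2\}$ and $V\in\{I^*,\Sigma^*\}$. The following table gives a function that vanishes on $U$ and whose restriction to $V$ is $T^2$ or $T^3$ times a unit.

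| | $V=I^*$ | $V=\Sigma^*$ |
|---|---|---|
| $U=\Sigma_i$ | $\zeta-\ell_i(\xi,T)=T^2(\eta+O(T))$ | $v=T^2\cdot\text{unit}$ |
| $U=I$ | $\hat\zeta-\ell_0(\hat\xi,T)=T^2(\eta+O(v))$ | $\hat\zeta-\ell_0(\hat\xi,T)=T^3(-\varepsilon^3+o(1))$ |

Here $o(1)$ denotes a function vanishing at the origin. The last entry uses $v\kappa=O(t^4)$, $T-t=O(t^3)$ and $\partial_t\ell_0(0,0)=0$.

Each $V$ is a smooth surface, so these units extend to units on $\mathbb R^4$. Dividing by them and by the power of $T$, we obtain functions $e_{UV}$ that equal 0 on $U$ and 1 on $V$, with $T^3e_{UV}$ analytic. Multiply $G$ by
$$\prod_V\Big(1-\prod_Ue_{UV}^2\Big).$$
For $T\ne0$ this factor equals 1 with zero gradient on each $U$, and it vanishes on each $V$. Its pole along $T=0$ has order at most 48. Since $N\ge64$, the product is analytic. It is small and retains properties (1) and (3).

In either case, adding $CT^Nv^2$ with $C$ large gives (2) and preserves the other properties. ∎

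**Proof of Lemma 3.3:** Let $\Gamma$ range over the $8p$ complex curves $\{R^jx_i(t)\}$ with $0\le j<8$ and $i<p$. Each is the graph of a rational map over the affine function $\tau\circ R^{-j}$, and hence is a smooth closed algebraic curve.

*Step 1: The curves meet $\Omega$ only at $t=0$.* Suppose that $x_i(t)\in\Omega$ with $t\ne0$. Then $(-2t,zt^2/4)$ lies on the boundary of the unit square, which forces $t=-1/2$. The only edge of $\Omega$ with $\lambda=1$ and $0<\mu<1$ has $\xi=1$. But $\xi_i(-1/2)$ is within $\eta$ of 2 for $i\le2$, and is less than 1 for $i\ge3$. This is a contradiction.

It follows that curves with different $j$ are distinct. Curves with the same $j$ are distinct because the functions $\xi_i$ are.

*Step 2: A finite exceptional set.* Let $M$ be the product of the squared distances to the eight edge lines of $\Omega$. Let $J_\Gamma$ be the ideal of real polynomials that vanish with their gradients on $\Gamma$, and put
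$$B_\Gamma=M^N\prod_{\Gamma'\ne\Gamma}J_{\Gamma'}.$$
The polynomial $M$ does not vanish identically on $\Gamma$. Indeed, the edge lines through $x_i(0)$ lie in $\lambda=0$, whereas $\lambda=-2t$ on the curve. Hence $J_\Gamma+B_\Gamma$ has finitely many complex zeros, all on $\Gamma$.

Let $Y$ be the union of these finite sets. It contains the nodes and is closed under conjugation. By the Nullstellensatz there is a $K\ge N+3$ such that, at each $y\in Y$, every localized ideal $J_\Gamma+B_\Gamma$ contains the polynomials vanishing to order $K$ at $y$. Neither $Y$ nor $K$ depends on $\psi$.

*Step 3: The choice of $\psi$.* Choose a real polynomial $D(t)$ with $D(0)\ne0$ that vanishes to order $K$ at every nonzero parameter value at which some curve meets $Y$. Let $D_1$ be the product of $D$ and the denominators of all the functions $g_i/\psi$ and $g_i\cdot x_i/\psi$, with powers of $t$ removed. Let $D_2$ be a common denominator of the $h_i$, with $D_2(0)\ne0$. Choose an integer $l$ larger than the degree of every $D_2h_i$, and put
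$$\chi=t^{N-1+l}D_1^{\,l+1},\qquad\psi=\text{const}\cdot D_2\,\chi^{(l)},$$
with the constant chosen so that $\psi\sim Nt^{N-1}$. Integration by parts gives
$$\varphi_i=\text{const}\cdot\sum_{s=0}^{l-1}(-1)^s(D_2h_i)^{(s)}\chi^{(l-1-s)} .$$
Therefore $\varphi_i$, $g_i$ and $g_i\cdot x_i$ are polynomials divisible by $D$.

Formula (A.2), now used for every $i<p$ and composed with $R^{-j}$, defines a polynomial $P_\Gamma$ that satisfies (3.5) on $\Gamma$. It vanishes to order $K$ at every point of $Y\cap\Gamma$ other than the node of $\Gamma$.

*Step 4: Matching the germs.* For each surface (A.1), substitution defines a homomorphism $\mathbb R[x]\to\mathbb R[t,\xi]/(t^N)$. It is onto, because $\tau\circ R^{-j}=t+O(t^3)$ on the surface. The small polynomials form the intersection of the kernels of these homomorphisms.

Completion of a polynomial ring at a point is flat, so it preserves kernels and finite intersections of ideals [11, Theorems 7.4, 8.7 and 8.8]. Hence the Taylor series of the small germ $F_q$ is a combination of small polynomials with power series coefficients. Truncating the coefficients gives a small polynomial that agrees with $F_q$ to order $K$ at $q$.

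The small polynomials form an ideal. By the Chinese remainder theorem there is therefore a small polynomial $f_1$ that agrees with $F_q$ to order $K$ at every node $q$, and vanishes to order $K$ at the other points of $Y$.

*Step 5: Exact interpolation.* We claim that $f_1-P_\Gamma\in J_\Gamma+B_\Gamma$. It suffices to check this locally at the points of $Y\cap\Gamma$.

A point of $Y\cap\Gamma$ other than the node of $\Gamma$ is not a node at all, by Step 1. Both polynomials vanish there to order $K$. At the node $q$ of $\Gamma$, the germ $F_q-P_\Gamma$ vanishes with its gradient on the smooth curve $\Gamma$. It therefore lies in the square of the local ideal of $\Gamma$, and so agrees to order $K$ with an element of $J_\Gamma$. The claim follows from the choice of $K$.

Choose $b_\Gamma\in B_\Gamma$ with $f_1+b_\Gamma-P_\Gamma\in J_\Gamma$, and put $f_2=f_1+\sum_\Gamma b_\Gamma$. Since $B_\Gamma\subset J_{\Gamma'}$ for $\Gamma'\ne\Gamma$, the polynomial $f_2$ satisfies (3.5) on all the curves. Since $M=O(t^2)$ on every step, $f_2$ has the same profiles as $f_1$.

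As $K\ge N+3$, the profiles on short steps are those of Lemma A.1(3). Their derivative is $-(1-r)(1+3r)$. On a long step the profile is a polynomial $\pi$, and (3.3), (3.5) and Lemma A.1(2) give
$$\pi(0)=A_i>A_{i+1}=\pi(1),\qquad\pi'(0)<0,\qquad\pi'(1)=0,\qquad\pi''(1)>0 .$$

*Step 6: Monotonicity on the long steps.* For each long step, choose a smooth function $\tilde\pi$ that agrees with $\pi$ near 0 and 1 and has $\tilde\pi'<0$ on $[0,1)$.

For each $\Gamma$, form the sum of the squares of a set of real generators of its ideal. Let $\Theta$ be the product of these sums. Then $\Theta$ belongs to every $J_\Gamma$. By Step 1, it is positive on $\Omega$ away from the nodes.

The profile of $M^{N/2}\Theta$ is zero on short steps. On a long step it is a polynomial $\vartheta$ that is positive on $(0,1)$. To see this, note that one factor of $M$ has exact order $t^2$ there, while the other seven have positive limits.

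The functions $(\tilde\pi-\pi)/\vartheta$ are smooth, and they are supported on disjoint compact segments inside the edges of $\Omega$. They are therefore restrictions of one smooth function on $\mathbb R^n$. Approximate this function in $C^2$, on a ball containing $\Omega$, by a polynomial $S$, and put
$$f=f_2+M^{N/2}\Theta S .$$
Then $f$ satisfies (3.5). Its short profiles are unchanged, and its long profiles are as close as we please to the functions $\tilde\pi$ in $C^2[0,1]$.

Thus, for a good enough approximation and all small $t>0$, the restriction of $t^{-N}f$ to each step is $C^2$-close to a function that has negative derivative on $[0,1)$ and a nondegenerate minimum at 1. By (3.3) and (3.5), the derivative of this restriction at $r=1$ is exactly zero. Its second derivative is positive near $r=1$, so its first derivative is negative on all of $[0,1)$. ∎
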